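# Random-Walk Adam: A Short Convergence Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Triastcyn, Reisser and Louizos for Adam run along a random walk, with a quantized second moment and $K$ local updates per client. Their proof compares the adaptive denominator with a predictable one in three successive analyses. Ours uses one deterministic descent inequality, in which the denominator serves only as a weight. For $K\ge2$, we obtain the theorem as stated, under weaker parameter conditions and with fewer error terms. For $K=1$, we obtain the stated bound for all stated step sizes, with an explicit graph-dependent factor on the between-client variance. A one-dimensional example shows that such a factor is necessary: with graph-independent constants, the case $K=1$ is false.

## 1 Introduction

In random-walk learning, a single model travels over a communication graph. The client that holds it makes $K$ updates on local data and passes it to a random neighbor. [1] proposed making these updates with momentum-free Adam [2], and quantizing the second moment to save communication. Their main result, Theorem 4.3, says that after $T$ rounds a random iterate satisfies

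$$
\mathbb E\|\nabla f(\mathbf w_a)\|^2\le\mathcal O\left(\frac{f(\mathbf w_1)-f(\mathbf w^*)}{\eta KT}+\frac{\sigma^2}{K}+qDG+\frac{K-1}{K}(\sigma_l^2+\zeta^2+G^2)+\frac{\lambda D\sqrt N}{(1-\lambda)KT}\right), \tag{1}
$$

provided that $\eta\le\epsilon/(4L)$ and $1-\beta_2\le\epsilon^2/(64G^2)$. The notation and the five assumptions are recalled below. Their Theorems 4.1 and 4.2 are the case $K=1$, without and with quantization. These omit the fifth assumption and allow $\eta\le\epsilon/(2L)$ and $1-\beta_2\le\epsilon^2/(16G^2)$.

Most of the original proof deals with the correlation between a gradient and its adaptive denominator. This work can be avoided by completing a square before taking any expectation. What remains is the mean squared error of the gradient, which does not involve the denominator. Our contributions are the following:

- we prove (1) for $K\ge2$ without any Markov chain theory and for every $\beta_2\in[0,1)$, and we remove the standalone $G^2$ term and the mixing term;
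- we handle quantization by one scalar recursion, and show that the quantizer of [1] contributes no error term;
- we prove (1) for $K=1$ with an explicit constant on $\sigma^2$, which depends on the graph unless the step size is small;
- we show that this dependence cannot be removed, although the constants derived in [1] are free of it.

## 2 Related Work

The analysis in [1] extends that of [3] for centralized Adam, and we know of no other proof of (1). Our starting point comes from work on inexact gradients. [4] and [5] used the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ to obtain descent inequalities for biased estimators. [6, Lemma 3] applied it in the norm weighted by Adam's denominator, to study large momentum under independent sampling. That lemma is the closest predecessor of our argument. Our inequality (9) is the same computation, with the last term estimated so as to allow $\eta\le\epsilon/(2L)$ in place of $\eta\le\epsilon^2/(2L(G+\epsilon))$.

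For Markovian sampling, the standard technique is to compare the current iterate with one from a mixing time earlier [7, 8, 9]. We use it for $K=1$, and absorb the cost of the delay into the descent inequality, as is usual for delayed gradients [10]. [9] assumed a bound on each client's gradient error that is uniform over the parameters. [11] assumed an almost sure bound on the noise and remarked that it is unavoidable in their setting. The variance assumption of [1] is weaker, and our example exploits the difference.

Finally, [12] analyzed adaptive random-walk methods with momentum, and [13] analyzed adaptive optimizers under floating-point quantization. Our proofs do not rely on any result from the papers above.

## 3 Adaptive Optimization along a Random Walk

Client $s$ holds $N_s\ge1$ of the $N$ data points and has loss $f_s:\mathbb R^D\to\mathbb R$. Put $\pi_s=N_s/N$. The objective $f=\sum_s\pi_sf_s$ has a minimizer $\mathbf w^*$, and training starts at a fixed $\mathbf w_1$. We write

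$$
\Delta=f(\mathbf w_1)-f(\mathbf w^*),\qquad \mathbf h_s=\nabla f_s-\nabla f,\qquad \pi(\psi)=\sum_s\pi_s\psi(s).
$$

**The walk** The Metropolis–Hastings walk $s_0,s_1,\dots$ runs on a connected, non-bipartite graph, and its moves do not depend on the optimization. Its row-stochastic transition matrix $\mathbf P$ is reversible with respect to $\pi$. Let $\lambda<1$ be the largest modulus of an eigenvalue other than $1$. As in [1], the law of $s_0$ is arbitrary and round $t\ge1$ takes place at $s_t$. Update $n$ is therefore made by client $c_n=s_{\lceil n/K\rceil}$.

The only property of $N$ that we use is $\pi_s\ge1/N$. The appendix of [1] also writes $N$ for the number of clients, and this reading is covered when the weights are equal. For unequal weights, its mixing lemma fails under that reading: a biased walk on a path has a constant spectral gap but a linear mixing time [14, Ch. 18].

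**The updates** Given everything that precedes it, $\mathbf g_n$ is a fresh unbiased stochastic gradient of $f_{c_n}$ at $\mathbf w_n$. With coordinatewise operations and $\mathbf v_0=0$,

$$
\mathbf v_n=\gamma_n\tilde{\mathbf v}_{n-1}+(1-\gamma_n)\mathbf g_n^2,\qquad \mathbf w_{n+1}=\mathbf w_n-\eta\,\frac{\mathbf g_n}{\sqrt{\mathbf v_n}+\epsilon}. \tag{2}
$$

Here $\tilde{\mathbf v}_{n-1}\ge0$ is the quantized copy of $\mathbf v_{n-1}$, or $\mathbf v_{n-1}$ itself if no quantization takes place. We allow any $0\le\gamma_n\le\beta_2<1$. The choice $\gamma_n=\beta_2$ gives the recursion analyzed in [1]. The choice $\gamma_n=(\beta_2-\beta_2^n)/(1-\beta_2^n)$ covers bias correction, with $\mathbf v_n$ and $\tilde{\mathbf v}_n$ denoting the rescaled moments. The output $\mathbf w_a$ is uniform among $\mathbf w_1,\dots,\mathbf w_{KT}$.

## 4 Convergence Analysis

We treat the plain method first, then quantization, then local updates. Theorems and assumptions carry the same numbers as their counterparts in [1], and the proofs are in Appendix A. We begin with a standard spectral estimate (cf. [14, Ch. 12]), which is needed only for $K=1$.

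**Lemma 4.1.** *For every real function $\psi$ on the clients, every client $s$ and every $t\ge1$,*

$$
|(\mathbf P^t\psi)(s)-\pi(\psi)|\le\lambda^t\min\big\{\sqrt N\max|\psi|,\ N\pi(|\psi|)\big\}. \tag{3}
$$

The assumptions are those of [1], with the variance bounds summed over coordinates.

**Assumption 1** (Smoothness). *Every $\nabla f_s$, and hence $\nabla f$, is $L$-Lipschitz.*

**Assumption 2** (Gradient size). *Every stochastic gradient satisfies $\|\mathbf g\|_\infty\le G$.*

**Assumption 3** (Variance). *At every $\mathbf w$, a stochastic gradient of any client $s$ satisfies $\mathbb E\|\mathbf g-\nabla f_s(\mathbf w)\|^2\le\sigma_l^2$, and $\sum_s\pi_s\|\mathbf h_s(\mathbf w)\|^2\le\sigma_g^2$. We put $\sigma^2=\sigma_l^2+\sigma_g^2$.*

**Theorem 4.1.** *Let $K=1$ and $\eta\le\epsilon/(2L)$, with no quantization. Put $\tau=\lceil\epsilon/(4L\eta)\rceil$ and $\kappa=1+N\lambda^\tau$. Under Assumptions 1–3,*

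$$
\mathbb E\|\nabla f(\mathbf w_a)\|^2\le\frac{2(G+\epsilon)\Delta}{\eta T}+\frac{G+\epsilon}{\epsilon}\left(\sigma_l^2+2\kappa\sigma_g^2+8G^2\frac{\lambda D\sqrt N}{(1-\lambda)T}\right). \tag{4}
$$

*Moreover, $2\kappa$ can be replaced by $1$ in either of the following cases:*

*(a) the variance bound holds in the form $\sum_s\pi_s\sup_{\mathbf w}\|\mathbf h_s(\mathbf w)\|^2\le\sigma_g^2$;*

*(b) each $s_t$ is instead drawn from the time-$t$ marginal of the walk, independently of the past.*

This is (1) for $K=1$ and $q=0$, with $\kappa$ in the constant. Since $\lambda^\tau\le e^{-(1-\lambda)\tau}$, we have $\kappa\le2$ whenever $\eta\le\epsilon(1-\lambda)/(4L\ln N)$. Case (a) is the assumption of [9]. Case (b) is the sampling model implicit in the proof of [1], as we explain in Section 5.2.

Next, we allow the second moment to be quantized.

**Assumption 4** (Quantization error). *There is $q\ge0$ such that $\|\tilde{\mathbf v}_n-\mathbf v_n\|_1\le q\|\mathbf v_n\|_1$ for all $n$.*

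**Theorem 4.2.** *Under Assumptions 1–4, Theorem 4.1 holds for the quantized method after adding*

$$
R_q=\frac{2G}{1-\beta_2}\,qDG \tag{5}
$$

*to the right side of (4). If quantization never increases the largest entry of a vector, then $R_q$ can be replaced by $0$.*

The log-domain quantizer of [1] preserves the largest entry, so it costs nothing in this bound at any bit width. For local updates we use the last assumption of [1].

**Assumption 5** (Heterogeneity). *For all $s$ and $\mathbf w$, $\|\mathbf h_s(\mathbf w)\|^2\le\zeta^2$.*

**Theorem 4.3.** *Let $K\ge1$ and $\eta\le\epsilon/(2L)$. Under Assumptions 1–5, with $R_q$ as in Theorem 4.2,*

$$
\mathbb E\|\nabla f(\mathbf w_a)\|^2\le\frac{2(G+\epsilon)\Delta}{\eta KT}+\frac{G+\epsilon}{\epsilon}(\sigma_l^2+\zeta^2)+R_q. \tag{6}
$$

For $K\ge2$ we have $(K-1)/K\ge1/2$. Hence (6) implies (1), with constants depending only on $G$, $\epsilon$ and $\beta_2$. Theorem 4.2 supplies the remaining case $K=1$.

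## 5 Discussion

### 5.1 Comparison with the original proof

The proof in [1] occupies its Eqs. (11)–(142). It replaces $\sqrt{\mathbf v_n}+\epsilon$ by $\sqrt{\beta_2\mathbf v_{n-1}}+\epsilon$ and bounds the resulting errors. It then repeats the analysis with quantization noise in both the linear and the quadratic term. A third analysis separates the updates that follow a move of the walk from those that do not.

We never compare two denominators, and we treat all updates alike. The whole proof for $K\ge2$ consists of the descent inequality (9), a telescoping sum, and the recursion (12). For the quantizer used in [1], the recursion is unnecessary too.

### 5.2 Dependence on the graph

The explicit constants in [1, Eqs. (60), (111), (141)] do not depend on the graph. We do not reach this conclusion for $K=1$, because it is false. Eq. (32) of [1] conditions on $\mathbf w_t$ but averages over the unconditional law of $s_t$. Along a walk, $\mathbf w_t$ can reveal the current location, and the nearby clients can be exactly those whose gradients are atypical at $\mathbf w_t$.

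**Proposition 5.1.** *Let $0<\eta\le2$, $0\le\beta_2<1$, and let $N\ge2520/\eta$ be odd. There is an instance on the $N$-cycle that satisfies Assumptions 1–5 with*

$$
K=D=L=1,\quad G=\epsilon=8,\quad q=\sigma_l=0,\quad \zeta=16,\quad \Delta\le27,\quad \sigma^2=\frac{11340}{\eta N},
$$

*in which $f'(w_t)\ge1/2$ for every $t$, on every run.*

The construction is in Appendix B. For $\beta_2\ge63/64$ it meets all the parameter conditions of [1]. Letting $T\to\infty$ in (1) forces the coefficient of $\sigma^2$ to be at least $\eta N/45360$. Thus no graph-independent constant works, however small a fixed step size is chosen. Since $\kappa\le1+N$, the worst-case growth in $N$ of the coefficient in (4) is optimal at a fixed step size.

## 6 Conclusion

The convergence bound for random-walk Adam follows from one pathwise inequality and an estimate of the mean squared gradient error. For $K\ge2$, that estimate is immediate from the assumptions. For $K=1$, it takes a short delay argument and carries a factor that cannot be dropped. The factor is bounded for step sizes of order $\epsilon(1-\lambda)/(L\ln N)$. We have not determined whether this threshold is sharp.

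# Appendix

## A Convergence proofs

The case $K\ge2$ uses only A.2, A.4 and A.5.

### A.1 Proof of Lemma 4.1

Write $\|\varphi\|_\pi^2=\pi(\varphi^2)$. Since $\pi_s\ge1/N$, every function satisfies $|\varphi(s)|\le\sqrt N\|\varphi\|_\pi$. By reversibility, $\mathbf P$ is self-adjoint in $L^2(\pi)$, so it contracts mean-zero functions by the factor $\lambda$. Hence

$$
|(\mathbf P^t\psi)(s)-\pi(\psi)|\le\sqrt N\lambda^t\|\psi-\pi(\psi)\|_\pi\le\sqrt N\lambda^t\|\psi\|_\pi .
$$

Finally, $\|\psi\|_\pi\le\max|\psi|$ and $\|\psi\|_\pi^2\le N\sum_s(\pi_s\psi(s))^2\le N\pi(|\psi|)^2$. $\square$

### A.2 The descent inequality

Put $\mathbf a_n=\sqrt{\mathbf v_n}+\epsilon$, $\ \mathbf y_n=\nabla f(\mathbf w_n)$ and $\mathbf d_n=\mathbf w_{n+1}-\mathbf w_n=-\eta\mathbf g_n/\mathbf a_n$. Define the inner product $\langle\mathbf x,\mathbf z\rangle_n=\sum_ix_iz_i/a_{n,i}$, with norm $\|\cdot\|_n$. Suppose that a constant $R$ satisfies, on every run and for every $n$,

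$$
\|\mathbf y_n\|^2\le(G+\epsilon)\|\mathbf y_n\|_n^2+R. \tag{7}
$$

If quantization is absent, or never increases the largest entry, then induction in (2) gives $\mathbf v_n\le G^2$. In these cases (7) holds with $R=0$.

By smoothness and polarization,

$$
\begin{aligned}
f(\mathbf w_{n+1})-f(\mathbf w_n)&\le-\eta\langle\mathbf y_n,\mathbf g_n\rangle_n+\frac L2\|\mathbf d_n\|^2\\
&=\frac\eta2\Big(\|\mathbf g_n-\mathbf y_n\|_n^2-\|\mathbf y_n\|_n^2-\|\mathbf g_n\|_n^2\Big)+\frac L2\|\mathbf d_n\|^2 .
\end{aligned} \tag{8}
$$

Since $\mathbf a_n\ge\epsilon$, we have $\|\cdot\|_n^2\le\|\cdot\|^2/\epsilon$ and $\|\mathbf g_n\|_n^2\ge\epsilon\|\mathbf d_n\|^2/\eta^2$. Together with $L\le\epsilon/(2\eta)$, these give

$$
\|\mathbf y_n\|_n^2\le\frac2\eta\big(f(\mathbf w_n)-f(\mathbf w_{n+1})\big)+\frac1\epsilon\left(\|\mathbf g_n-\mathbf y_n\|^2-\frac{\epsilon^2}{2\eta^2}\|\mathbf d_n\|^2\right). \tag{9}
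$$

Given $\mathbf w_n$ and $c_n$, the vector $\mathbf g_n-\mathbf y_n$ has mean $\mathbf h_{c_n}(\mathbf w_n)$ and variance at most $\sigma_l^2$. We insert (9) into (7), take expectations and average over $n$. The function values telescope, and we obtain

$$
\mathbb E\|\nabla f(\mathbf w_a)\|^2\le\frac{2(G+\epsilon)\Delta}{\eta KT}+\frac{G+\epsilon}{\epsilon}(\sigma_l^2+H)+R, \tag{10}
$$

where

$$
H=\frac1{KT}\sum_{n=1}^{KT}\mathbb E\left[\|\mathbf h_{c_n}(\mathbf w_n)\|^2-\frac{\epsilon^2}{2\eta^2}\|\mathbf d_n\|^2\right].
$$

No property of the client sequence has been used. It remains to bound $H$ and $R$.

### A.3 One update per client: proof of Theorem 4.1

Put $\delta_t=4DG^2\sqrt N\lambda^t$. For a round $t$, let $r=\max(t-\tau,0)$ and $\psi_t(s)=\|\mathbf h_s(\mathbf w_{r+1})\|^2$. This function is determined by the history through round $r$. It satisfies $\pi(\psi_t)\le\sigma_g^2$ and $0\le\psi_t\le4DG^2$. Given that history, $\psi_t(s_t)$ has mean $(\mathbf P^{t-r}\psi_t)(s_r)$. We apply the first bound of (3) if $t<\tau$, and the second if $t\ge\tau$. In both cases,

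$$
\mathbb E\,\psi_t(s_t)\le\kappa\sigma_g^2+\delta_t. \tag{11}
$$

Each $\mathbf h_s$ is $2L$-Lipschitz, and $\mathbf w_t-\mathbf w_{r+1}$ is a sum of at most $\tau-1$ steps. By Cauchy–Schwarz,

$$
\|\mathbf h_{s_t}(\mathbf w_t)\|^2\le2\psi_t(s_t)+8L^2(\tau-1)\sum_{j=r+1}^{t-1}\|\mathbf d_j\|^2 .
$$

When we sum over $t$, each $\|\mathbf d_j\|^2$ occurs at most $\tau-1$ times. The choice of $\tau$ gives $8L^2(\tau-1)^2\le\epsilon^2/(2\eta^2)$, so the negative terms in $H$ absorb all of them. Therefore

$$
H\le2\kappa\sigma_g^2+\frac2T\sum_{t\ge1}\delta_t=2\kappa\sigma_g^2+8G^2\frac{\lambda D\sqrt N}{(1-\lambda)T},
$$

and (10) with $R=0$ gives (4).

The two special cases need no delay. In case (a), apply the first bound of (3) to $\psi(s)=\sup_{\mathbf w}\|\mathbf h_s(\mathbf w)\|^2$. In case (b), condition on $\mathbf w_t$ and apply it to $\psi(s)=\|\mathbf h_s(\mathbf w_t)\|^2$. Both give $\mathbb E\|\mathbf h_{s_t}(\mathbf w_t)\|^2\le\sigma_g^2+\delta_t$, which we average over $t$. $\square$

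### A.4 Quantization: proof of Theorem 4.2

The bounds on $H$ in A.3 did not involve $\mathbf v_n$, and A.2 covered quantizers that never increase the largest entry. It remains to verify (7) with $R=R_q$. If $q>(1-\beta_2)/2$, this is immediate from $\|\mathbf y_n\|^2\le DG^2\le R_q$.

Otherwise, consider the excess $X_n=\sum_i(v_{n,i}-G^2)_+$. We have $\mathbf g_n^2\le G^2$ and $\|\mathbf v_{n-1}\|_1\le X_{n-1}+DG^2$, so (2) and Assumption 4 give

$$
X_n\le\beta_2\big(X_{n-1}+q\|\mathbf v_{n-1}\|_1\big)\le\frac{1+\beta_2}{2}X_{n-1}+qDG^2. \tag{12}
$$

The right side has fixed point $R_q$, and $X_0=0$. Hence $X_n\le R_q$ for all $n$, and

$$
\|\mathbf y_n\|^2-(G+\epsilon)\|\mathbf y_n\|_n^2=\sum_i\frac{y_{n,i}^2}{a_{n,i}}\big(\sqrt{v_{n,i}}-G\big)\le\sum_iG\big(\sqrt{v_{n,i}}-G\big)_+\le X_n\le R_q .
$$

The first inequality holds because $|y_{n,i}|\le G\le a_{n,i}$ in every positive summand. $\square$

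### A.5 Local updates: proof of Theorem 4.3

Assumption 5 gives $H\le\zeta^2$, and the verification of (7) in A.4 holds for every $K$. Substituting into (10) gives (6). $\square$

## B Proof of Proposition 5.1

**The instance** Place clients $0,\dots,N-1$ on a cycle, with one data point each and exact local gradients. The Metropolis–Hastings walk is then the simple random walk. Put $x_s=\frac\eta2\min(s,N-s)\ge0$. Neighbors have values within $\eta/2$ of each other, and each value occurs at most twice.

Let $b$ vanish outside $[-17,17]$ and interpolate linearly between the points

$$
(-17,0),\quad(-8,-9),\quad(8,7),\quad(17,0).
$$

Define the losses, up to additive constants, by

$$
f_s'(w)=u(w)+b(w-x_s),\qquad u(w)=\max\{-1,\min\{1,w+18\}\}.
$$

For $w\le-17$ the second summand vanishes, and for $w\ge-17$ the first equals $1$. Hence $f_s'$ is $1$-Lipschitz and $|f_s'|\le8$, which also permits $\zeta=16$. Moreover,

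$$
f_s'(w)=w-x_s\qquad\text{whenever }|w-x_s|\le8. \tag{13}
$$

**Few clients are atypical at any point** An interval of length $34$ contains at most $68/\eta+1\le70/\eta$ multiples of $\eta/2$. For each $w$, the fraction of clients with $b(w-x_s)\ne0$ is therefore at most $p=140/(\eta N)\le1/18$. As $|b|\le9$, the between-client variance is at most $81p=11340/(\eta N)$, and $|f'-u|\le9p\le1/2$.

Thus $f'\ge1/2$ on $[-17,\infty)$, while $f'=u$ on $(-\infty,-17]$. The minimizer is $w^*=-18$. With $w_1=0$, we get $\Delta\le18\cdot\frac32=27$.

**The iterate follows the walk** Start at $s_0=0$. We claim that $|w_t-x_{s_t}|\le8$ for all $t$, which is clear for $t=1$. Since $0\le v_t\le64$, the effective step size $\rho_t=\eta/(\sqrt{v_t}+8)$ lies in $[\eta/16,1/4]$. If the claim holds at time $t$, then (13) gives

$$
|w_{t+1}-x_{s_{t+1}}|\le(1-\rho_t)|w_t-x_{s_t}|+\frac\eta2\le8\Big(1-\frac\eta{16}\Big)+\frac\eta2=8 .
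$$

Hence $w_t\ge-8$ and $f'(w_t)\ge1/2$ for all $t$. $\square$

## C A finer noise coefficient

This section is not needed for (1). Put $\alpha=L\eta/\epsilon\le1/2$ and $\theta=G\sqrt{1-\beta_2}/\epsilon$. In the appendix of [1], the coefficient of the variance is of order $(\alpha+\theta)(G+\epsilon)/\epsilon$, which shrinks with $\alpha$ and $\theta$. The theorem statements do not record this, and Proposition 5.1 refutes it for $\sigma_g^2$ along the walk. We recover it for $\sigma_l^2$, and for all of $\sigma^2$ in case (b), using the predictable denominator of [3].

As in [1], assume $\gamma_n=\beta_2$ and $\theta\le1/4$. Condition on any information that determines $\mathbf w_n$ and $\tilde{\mathbf v}_{n-1}$, and write $\mathbf g_n=\bar{\mathbf g}+\mathbf e$, where $\bar{\mathbf g}$ is the conditional mean. Put

$$
\mathbf b=\sqrt{\beta_2\tilde{\mathbf v}_{n-1}}+\epsilon,\qquad \mathbf z=\mathbf a_n\mathbf e/\mathbf b,\qquad \mathbf g'=\mathbf g_n-\mathbf z .
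$$

Then $\langle\mathbf y_n,\mathbf z\rangle_n$ has mean zero, and $1\le\mathbf a_n/\mathbf b\le1+\theta$. Consequently,

$$
\epsilon\|\mathbf g'-\mathbf y_n\|_n^2\le2\|\bar{\mathbf g}-\mathbf y_n\|^2+2\theta^2\|\mathbf e\|^2,\qquad \epsilon\|\mathbf z\|_n^2\le\tfrac54\|\mathbf e\|^2 .
$$

In (8), polarize with $\mathbf g'$ in place of $\mathbf g_n$, and use $\frac L2\|\mathbf d_n\|^2\le\eta\alpha(\|\mathbf g'\|_n^2+\|\mathbf z\|_n^2)$. The coefficient of $\|\mathbf g'\|_n^2$ is nonpositive. We obtain (10) with $\sigma_l^2+H$ replaced by the average over $n$ of

$$
2\,\mathbb E\|\bar{\mathbf g}-\mathbf y_n\|^2+(2\theta^2+3\alpha)\,\mathbb E\|\mathbf e\|^2. \tag{14}
$$

In Theorem 4.3, condition on the past and the current client. Then (14) is at most $2\zeta^2+(2\theta^2+3\alpha)\sigma_l^2$.

In case (b), condition on the past only. Applying (3) to each coordinate of $\mathbf h_s(\mathbf w_n)$ gives $\|\bar{\mathbf g}-\mathbf y_n\|^2\le4DG^2\min(1,\sqrt N\lambda^n)^2\le\delta_n$. Also, $\mathbb E\|\mathbf e\|^2\le\mathbb E\|\mathbf g_n-\mathbf y_n\|^2\le\sigma^2+\delta_n$ by A.3. Hence (14) is at most $(2\theta^2+3\alpha)\sigma^2+4\delta_n$.
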